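# A Universal Splitting Criterion for Multi-Way Branching Decision Tree Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting theorems for top-down decision tree learning pair a splitting criterion with a weak hypothesis assumption that suits it. We show that the criterion can be chosen without knowing the assumption. For $N$ classes our criterion is $U_a(q)=(\sum_{i<j}(q_iq_j)^{a/2})^{1/a}$ with $a$ small.

First, we prove that advantage $\gamma$ for *any* pseudo-entropy implies advantage almost $1-\sqrt{1-\gamma}$ for one fixed $U_a$. More generally, under every weak learning condition of a broad convex type, greedy growth with $U_a$ attains almost half of the best error exponent that any booster can guarantee. At every error level up to $1/100$, its depth is within a factor $O(\log N)$ of the best guarantee. Secondly, we give a parameter-free rule for comparing multi-way splits that attains half of the optimal exponent in the tree size.

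No pseudo-entropy improves the factor one half or the order $\log N$. Every criterion bounded by a polynomial in $N$, including the Shannon entropy and the Gini index, loses a factor $\Omega(N/\log N)$ in the depth exponent.

## 1 Introduction

A boosting algorithm turns hypotheses that are only slightly informative into an accurate classifier [16]. Kearns and Mansour [10] discovered that greedy growth of a decision tree is such an algorithm. For two classes, and hypotheses slightly better than random guessing, they obtained their best bound with the splitting criterion $2\sqrt{q_1q_2}$, where $q$ is the class distribution at a leaf.

Takimoto and Maruoka [17] extended the theory to $N$ classes. They allow any concave *pseudo-entropy* $G$ as the criterion. They assume that, on every distribution, some $K$-way hypothesis removes a fraction $\gamma$ of $G$, called the *advantage*. Hatano [9] improved their bound on the number of steps needed for error $\varepsilon$ to $(1/\log K)(1/\varepsilon)^{(\log K)/\gamma}$. Mansour and McAllester [12] and Hatano [9] also treated splits with different numbers of branches, charging about $\log k$ for a $k$-way split. Later multiclass analyses introduced further pairs of a criterion and an assumption [3, 4, 6].

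These results do not say which $G$ to use. The same hypotheses may have a large advantage for one pseudo-entropy and almost none for another, and the learner does not know which assumption its hypotheses satisfy. Nor do the results say how much better a non-greedy booster, designed for the true assumption, could be. We answer both questions with the following function.

<u>Our criterion</u>

$$U_a(q)=\Big(\sum_{i<j}(q_iq_j)^{a/2}\Big)^{1/a},\qquad 0<a<1 .$$

It can be evaluated with $O(N)$ operations. For $N=2$ it is the criterion of Kearns and Mansour up to scale, whatever $a$ is.

We compare it with all boosters under all *weak learning conditions*. Roughly, a condition is a promise that on every distribution some hypothesis scores well, for a convex score of the joint law of the class and the hypothesis (Definition 3). The benchmark is the worst-case error, over problems satisfying the condition, of the best tree of a given depth or size. A vote of $d$ hypotheses and a branching program of depth $d$ are both trees of depth $d$, so they are covered.

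<u>Our results</u>

The following hold for every condition, and the algorithms are not told the condition.

(1) Suppose the best error at depth $d$ is $\rho^{d+o(d)}$. Then $U_a$ with $a=\delta^3/(8N^2)$ has advantage $(1-\delta)(1-\sqrt\rho)$. In particular, advantage $\gamma$ for any pseudo-entropy implies advantage $(1-\delta)\gamma/2$ for this one (Theorem 4).

(2) If error $\varepsilon\le 1/100$ can be guaranteed at depth $d$, then greedy growth with $a=1/\ln(1/\varepsilon)$ reaches it at depth $O(d\log N)$ (Theorem 6).

(3) If the best error with $t$ splits is $t^{-\theta+o(1)}$, then a greedy algorithm whose only parameter is $t$ has error at most $t^{-\theta/2+o(1)}$ (Theorem 10).

No pseudo-entropy improves the square root in (1), the order $\log N$ in (2), or the one half in (3). Criteria bounded by a polynomial in $N$ lose a factor $\Omega(N/\log N)$ in (1). These lower bounds are Theorems 12–14.

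The work closest in purpose is that of Mukherjee and Schapire [13], who found the weakest condition for multiclass boosting by voting. The "universal" criterion of Blanc et al. [1] addresses a different question, learning under the uniform distribution on the cube, and is not a pseudo-entropy.

Our results also apply to identifying one of $N$ classes with a fixed number of adaptively chosen noisy tests. For this problem, Nitinawarat, Atia and Veeravalli [15] give bounds on the optimal error exponent that do not match in general. The greedy guarantees in [2, 7], for related versions of the problem, depend on noise or separation parameters. We determine the exponent within a factor of two, and we obtain an $O(\log N)$ approximation for arbitrary noise (Corollary 7). To our knowledge both are new.

Several ingredients are borrowed. Potentials that sum over pairs occur in [5, 8], and powers of the posterior occur in coding with feedback [14]. The multiplicativity of the Hellinger transform, used in Lemma 3, is classical [18]. Our index for multi-way splits resembles the branching numbers used in satisfiability [11], and we analyze it through a variant of Hatano's Weight Distribution Game. The main new tool is Theorem 5, which extracts one good split for $U_a$ from an arbitrary accurate tree.

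## 2 Preliminaries

Fix $N,K\ge2$ and write $[n]=\{1,\dots,n\}$. A *problem* consists of a finite set $X$, a surjective target $f:X\to[N]$, and a nonempty set $H$ of hypotheses $h:X\to[K]$. A hypothesis may use fewer than $K$ values. One may think of $X$ as the sample, so that all errors below are training errors under a distribution $D$ on $X$.

Internal nodes of a decision tree carry hypotheses, and each leaf predicts its most probable class. The *size* of a tree is its number of internal nodes.

**Definition 1.** A *pseudo-entropy* is a concave function $G$ on the distributions over $[N]$ such that $G(q)\ge1-\max_iq_i$, and $G(q)=0$ when $q$ is concentrated on one class.

This is the definition of [9, 17] without the normalization $G\le1$, which the Shannon entropy also violates when $N>2$. We extend $G$ to nonnegative vectors by $G(cq)=cG(q)$. The extension is nonnegative and superadditive, hence nondecreasing in each coordinate. In particular, $G\le G(1,\dots,1)$ on distributions.

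The *weight* of a leaf $\ell$ is $W_\ell=G(q^\ell)$, where $q^\ell_i=\Pr_D[x\text{ reaches }\ell,\ f(x)=i]$. The error of a tree is at most the total weight of its leaves.

A distribution on $X$ is described by its class distribution $q$ and a *profile* $P=(P_1,\dots,P_N)$, where $P_i$ is a distribution on $f^{-1}(i)$. If $q_i=0$, we choose $P_i$ arbitrarily. A *channel* is a row-stochastic $N\times K$ matrix. The channel of $h$ under $P$ is $M_h^P(i,v)=\Pr_{P_i}[h(x)=v]$.

Suppose a leaf of positive weight and class distribution $q$ is split by a hypothesis with channel $M$. The weights of its children, divided by its own weight, are the *ratios*

$$y_v=\frac{G\big(q_1M(1,v),\dots,q_NM(N,v)\big)}{G(q)},\qquad v\in[K].$$

Their sum is at most 1.

**Definition 2.** A problem has *$G$-advantage* $\gamma$ if, for every distribution with $G(q)>0$, some $h\in H$ has $\sum_vy_v\le1-\gamma$.

This is the $\gamma$-weak hypothesis assumption of [9, 17].

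Let $\pi$ be a distribution on pairs $e=\{i,j\}$ of distinct classes. For a nonnegative function $Y$ of the pair, put

$$\|Y\|_{a,\pi}=(\mathrm E_\pi Y^a)^{1/a},\qquad \|Y\|_{0,\pi}=\exp(\mathrm E_\pi\ln Y).$$

These means are nondecreasing in $a$. For a channel $M$ define $Y_v(\{i,j\})=\sqrt{M(i,v)M(j,v)}$. By the Cauchy–Schwarz inequality,

$$\sum_vY_v(e)\le1\quad\text{for every pair }e.\tag{1}$$

**Proposition 1.** $U_a$ is a pseudo-entropy, and $U_a\le N^{2/a}$ on distributions. Its ratios are $y_v=\|Y_v\|_{a,\pi}$, where $\pi(\{i,j\})$ is proportional to $(q_iq_j)^{a/2}$.

*Proof.* The map $z\mapsto(\sum_e z_e^a)^{1/a}$ is concave and nondecreasing on nonnegative vectors, and each $\sqrt{q_iq_j}$ is concave. So $U_a$ is concave. If $q_1$ is the largest coordinate, then $U_a(q)\ge\sum_{j>1}\sqrt{q_1q_j}\ge1-q_1$. The other claims follow by substitution. □

We now define the assumptions over which we quantify.

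**Definition 3.** A *requirement* is a set of channels whose complement is convex. Equivalently, whenever a mixture of channels belongs to it, so does one of the components. A *weak learning condition* $\mathcal C$ is any family of requirements. A problem *satisfies* $\mathcal C$ if, for every profile $P$ and every requirement in $\mathcal C$, some $M_h^P$ with $h\in H$ belongs to that requirement.

Consider an assumption of the form "on every distribution, some hypothesis has $\mathrm{score}(q,M)\ge\mathrm{threshold}(q)$". If the score is convex in $M$, this is a condition, with one requirement for each $q$. Examples are:

- an edge over random guessing, overall or on each pair of classes;
- $G$-advantage $\gamma$, for any pseudo-entropy $G$;
- a lower bound on the entropy gain [6], or on the objective of [4].

The demand that some hypothesis with at most $k$ branches, for some $k\ge2$, have advantage $\gamma\lceil\log_2 k\rceil$ is also a condition. This is because the components of a mixture use only values that the mixture uses.

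**Definition 4.** Let $\varepsilon_{\mathcal C}(d)$ be the supremum, over problems satisfying $\mathcal C$ and distributions $D$, of the least error of a tree of depth at most $d$. Define $\varepsilon^{\rm size}_{\mathcal C}(s)$ in the same way for trees of size at most $s$. Here $d,s\ge1$. The *optimal rates* are

$$\rho(\mathcal C)=\liminf_{d\to\infty}\varepsilon_{\mathcal C}(d)^{1/d},\qquad \theta(\mathcal C)=\limsup_{s\to\infty}\frac{\ln(1/\varepsilon^{\rm size}_{\mathcal C}(s))}{\ln s}.$$

Thus the benchmark is the best guarantee available under $\mathcal C$, rather than the best tree for an individual problem.

Our proofs use an idealized model. The internal nodes of a *memoryless tree* carry channels. An instance of class $i$, at a node carrying $M$, moves to child $v$ with probability $M(i,v)$, independently of the past. Let $p_i(\ell)$ be its probability of reaching leaf $\ell$. The *affinity* of a pair is

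$$Z(\{i,j\})=\sum_\ell\sqrt{p_i(\ell)p_j(\ell)}.$$

**Lemma 2.** Let a problem satisfy $\mathcal C$, let $P$ be a profile, and let $\pi$ be a distribution on pairs. If $\varepsilon_{\mathcal C}(d)\le\varepsilon$, then there is a memoryless tree of depth at most $d$, with channels from $\{M_h^P:h\in H\}$, such that $\mathrm E_\pi Z\le2\sqrt\varepsilon$. The same holds with size in place of depth.

*Proof.* For each $h$ and $i$, let $F_{h,i}:[0,1)\to[K]$ be a nondecreasing step function that equals $v$ on a set of length $M_h^P(i,v)$. We define a new problem for each integer $n$. An instance consists of its class $i$ and one permutation $\sigma_h$ of $\{0,\dots,n-1\}$ for each $h\in H$. For $h\in H$, $0\le j<n$ and $u\in[0,1)$, the hypothesis $(h,j,u)$ has value

$$F_{h,i}\big((\sigma_h(j)+u)/n\big).$$

Only finitely many of these hypotheses are distinct.

Fix an instance of class $i$ and choose $(j,u)$ uniformly. The value then has law $M_h^P(i,\cdot)$. So, under every profile of the new problem, $M_h^P$ is a mixture of channels of new hypotheses. Every requirement contains some $M_h^P$, and hence one of these channels. Therefore the new problem satisfies $\mathcal C$.

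Draw the class from $w_i=\frac12\sum_{j\neq i}\pi(\{i,j\})$, and draw the permutations uniformly and independently. Some tree of the given depth or size has error at most $\varepsilon$. It mentions at most $m$ pairs $(h,j)$, where $m$ does not depend on $n$.

Replace the value of $(h,j,u)$ by $F_{h,i}(\xi_{h,j})$, where the $\xi_{h,j}$ are independent and uniform on $[0,1)$. This changes the error by $O((m^2+mK)/n)$. Indeed, the relevant values $\lfloor n\xi_{h,j}\rfloor$ collide with probability at most $m^2/n$, and each $F_{h,i}$ is constant on all but $K$ of the $n$ grid intervals.

A repeated query to $(h,j)$ on a path is now redundant. Deleting such queries leaves a memoryless tree that is no deeper and no larger. There are finitely many such trees. Letting $n\to\infty$ gives one with error at most $\varepsilon$ under $w$.

Let $\varepsilon_i$ be its error on class $i$. Every leaf is wrong for $i$ or for $j$, so $\sum_\ell\min(p_i(\ell),p_j(\ell))\le\varepsilon_i+\varepsilon_j$. Cauchy–Schwarz gives $Z(\{i,j\})\le\sqrt{2(\varepsilon_i+\varepsilon_j)}$. Since $\mathrm E_\pi(\varepsilon_i+\varepsilon_j)\le2\varepsilon$, Jensen's inequality completes the proof. □

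## 3 Learning K-Way Branching Trees of Small Depth

Figure 1 shows the usual greedy algorithm, run level by level.

> **TOPDOWN-L**$_G(n)$
>
> **begin**
>
> &emsp;$T\leftarrow$ a single leaf;
>
> &emsp;**repeat** $n$ times:
>
> &emsp;&emsp;split each leaf of positive weight by an $h\in H$ minimizing $\sum_vy_v$ at that leaf;
>
> &emsp;output $T$;
>
> **end.**

Figure 1: Algorithm TOPDOWN-L

Each level multiplies the total weight by at most $1-\gamma$ when the advantage is $\gamma$. This gives the following.

**Fact 1.** If a problem has $G$-advantage $\gamma$, then TOPDOWN-L$_G(n)$ has error at most $G(q)(1-\gamma)^n$, where $q$ is the class distribution of $D$.

### 3.1 Our Analysis

Fact 1 turns an advantage into an accurate tree. We prove converses: the existence of accurate trees, however they are found, forces an advantage for $U_a$. We start with geometric means.

**Lemma 3.** Let a problem satisfy $\mathcal C$. For every profile and every $\pi$, some $h\in H$ has $\sum_v\|Y_v\|_{0,\pi}\le\sqrt{\rho(\mathcal C)}$.

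*Proof.* Let $b$ be the minimum of the left side over $H$. By (1), $b\le1$. Take the tree of Lemma 2 for depth $d$. Geometric means multiply along a path, so induction on the depth gives the first inequality in

$$b^d\le\sum_\ell\big\|\sqrt{p_i(\ell)p_j(\ell)}\big\|_{0,\pi}\le\mathrm E_\pi Z\le2\sqrt{\varepsilon_{\mathcal C}(d)}.$$

Take $d$th roots and the lower limit. □

A geometric mean cannot itself serve as a pseudo-entropy for $N>2$, since it vanishes at some impure distributions. The next theorem shows that a small positive $a$ retains almost all of its gain.

**Theorem 4.** Let $0<\delta<1$ and $0<a\le\delta^3/(8N^2)$. For every condition $\mathcal C$, every problem satisfying $\mathcal C$ has $U_a$-advantage

$$(1-\delta)\big(1-\sqrt{\rho(\mathcal C)}\big).$$

In particular, a problem with $G$-advantage $\gamma$ for any pseudo-entropy $G$ has $U_a$-advantage $(1-\delta)(1-\sqrt{1-\gamma})\ge(1-\delta)\gamma/2$.

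*Proof.* Fix a distribution with $U_a(q)>0$, and let $\pi$ be as in Proposition 1. Put $\eta=\delta/2$ and $\mu=\delta/N^2$. The pairs of probability less than $\mu$ have total probability less than $\eta$. Let $\pi'$ be $\pi$ conditioned on the other pairs, and take $h$ from Lemma 3 applied to $\pi'$. By Proposition 16 (see Appendix) and (1),

$$\sum_v\|Y_v\|_{a,\pi'}\le\eta\sum_v\|Y_v\|_{1,\pi'}+(1-\eta)\sum_v\|Y_v\|_{0,\pi'}\le\eta+(1-\eta)\sqrt{\rho(\mathcal C)}.$$

For this $h$, consider $\Gamma(\nu)=1-\sum_v\|Y_v\|_{a,\nu}$ as a function of the pair distribution $\nu$. It is concave because $1/a>1$, and nonnegative by (1). Hence

$$\Gamma(\pi)\ge(1-\eta)\Gamma(\pi')\ge(1-\eta)^2\big(1-\sqrt{\rho(\mathcal C)}\big).$$

This proves the first claim. For the second, having $G$-advantage $\gamma$ is a condition, and Fact 1 shows that it has $\rho\le1-\gamma$. □

Theorem 4 concerns the rate of decay. The initial weight, at most $N^{2/a}$, is large, so the theorem says little about a prescribed moderate error. For that purpose we need to work with larger $a$, where the means no longer multiply along a path. The following inequality replaces multiplicativity. For $0<a<1$ and $0<\varepsilon<1/16$, put

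$$\Lambda(a,\varepsilon)=\tfrac12(1-a)\,\varepsilon^{a/2}\ln\frac1{16\varepsilon}.$$

**Theorem 5.** Let a memoryless tree satisfy $\mathrm E_\pi Z\le2\sqrt\varepsilon$. At each internal node, let $y_v=\|Y_v\|_{a,\pi}$, with the same $\pi$ at all nodes, and let $Q$ be a distribution on the children with $y_v>0$. Walk from the root to a leaf according to these distributions. Then

$$\mathrm E\sum_{\text{steps}}\ln\frac{Q(v)}{y_v}\ \ge\ \Lambda(a,\varepsilon),$$

where $v$ is the child taken at the step.

The proof is in Section 3.2. The bound involves neither $N$, nor $K$, nor the depth, nor the smallest entry of a channel.

If $\varepsilon\le1/100$ and $a=1/\ln(1/\varepsilon)$, then $1-a\ge0.78$, $\varepsilon^{a/2}\ge0.6$ and $\ln(1/(16\varepsilon))\ge0.39\ln(1/\varepsilon)$. Thus

$$\Lambda(a,\varepsilon)\ge\tfrac1{11}\ln(1/\varepsilon).\tag{2}$$

**Theorem 6.** Let $0<\varepsilon\le1/100$ and $a=1/\ln(1/\varepsilon)$. Suppose $\varepsilon_{\mathcal C}(d)\le\varepsilon$. On every problem satisfying $\mathcal C$, and for every distribution, TOPDOWN-L$_{U_a}(n)$ has error at most

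$$\varepsilon^{\,n/(11d)-2\ln N}.$$

In particular, depth $\lceil 11d(2\ln N+1)\rceil$ suffices for error $\varepsilon$.

*Proof.* Fix a leaf of positive weight, with profile $P$ and pair distribution $\pi$. Put $B_h=\sum_vy_v$ for $h\in H$. We claim that $\min_hB_h\le e^{-\Lambda(a,\varepsilon)/d}$.

We may assume that every $B_h$ is positive. Apply Theorem 5 to the tree of Lemma 2, using $Q(v)=y_v/B_h$ at a node carrying $M_h^P$. Each step contributes $\ln(1/B_h)\ge0$, and there are at most $d$ steps. The claim follows.

By Fact 1, the error is at most $N^{2/a}e^{-n\Lambda(a,\varepsilon)/d}$. Now use (2) and $N^{2/a}=\varepsilon^{-2\ln N}$. □

Memoryless trees are exactly the adaptive strategies for identifying a class with repeatable noisy tests. For a finite nonempty set $\mathcal E$ of channels, let $\varepsilon_{\mathcal E}(d)$ be the least error with $d$ tests, for the worst prior. With the convention $0^0=1$, put

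$$b(\mathcal E)=\sup_{w}\ \min_{M\in\mathcal E}\ \sum_v\prod_iM(i,v)^{w_i},$$

where $w$ ranges over distributions on $[N]$ with $\max_iw_i\le1/2$.

**Corollary 7.** We have

$$b(\mathcal E)^2\le\liminf_{d\to\infty}\varepsilon_{\mathcal E}(d)^{1/d}\le\limsup_{d\to\infty}\varepsilon_{\mathcal E}(d)^{1/d}\le b(\mathcal E).$$

Moreover, let $0<\varepsilon\le1/100$ and $a=1/\ln(1/\varepsilon)$. Consider always choosing the test that minimizes the expected value of $U_a$ at the next posterior. If $\varepsilon_{\mathcal E}(d)\le\varepsilon$, this rule has error at most $\varepsilon$ after $\lceil11d(2\ln N+1)\rceil$ tests, for every prior.

*Proof.* The vertices of the polytope of admissible $w$ are the uniform distributions on pairs. So the admissible $w$ are exactly the marginals $w_i=\frac12\sum_{j\ne i}\pi(\{i,j\})$, and $\prod_iM(i,v)^{w_i}=\|Y_v\|_{0,\pi}$.

The last paragraph of the proof of Lemma 2 supplies the memoryless trees needed above. The proof of Lemma 3 then gives the lower bound. The proof of Theorem 4, with $b(\mathcal E)$ in place of $\sqrt{\rho(\mathcal C)}$ and $\delta\to0$, gives the upper bound. The proof of Theorem 6 gives the last claim. □

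### 3.2 Random Paths in Memoryless Trees

We prove Theorem 5. Put $\tau=2\sqrt\varepsilon$ and $\kappa=(1-a)\tau^a$. We use two functions that stay finite at zero:

$$\phi(x)=\frac{1-x^a}{a},\qquad L(x)=\begin{cases}\ln x,&x\ge\tau,\\ \ln\tau+(x-\tau)/\tau,&0\le x<\tau.\end{cases}$$

Proposition 15 (see Appendix) states that

$$0\le\kappa\,\big(x-1-L(x)\big)\le x-1+\phi(x)\qquad(x\ge0).\tag{3}$$

*Proof of Theorem 5.* Fix a pair $e$. For a node $u$, let $Z_u$ be the affinity of $e$ in the subtree rooted at $u$, and write $uv$ for child $v$ of $u$. Then $Z_u=1$ at a leaf, and $Z_u=\sum_vY_v(e)Z_{uv}$ elsewhere. Put $V_u=\tau+(1-\tau)Z_u$. By (1),

$$\tau\le V_u\le1,\qquad\sum_vY_v(e)V_{uv}\le V_u .$$

At an internal node $u$, draw $v$ from $Q$. Put $R=Y_v(e)/Q(v)$ and $\tilde R=\max(R,\tau)$. Then $\mathrm ER\le1$, and

$$\mathrm E[\tilde R\,V_{uv}]\le V_u+\mathrm E[\tilde R-R]\le V_u\Big(1+\frac{\mathrm E[\tilde R-R]}{\tau}\Big).$$

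Take logarithms, using Jensen's inequality on the left and $\ln(1+x)\le x$ on the right. Since $L(R)=\ln\tilde R-(\tilde R-R)/\tau$, we obtain

$$\ln\frac1{V_u}\le\mathrm E\ln\frac1{V_{uv}}-\mathrm EL(R).$$

By (3) and $\mathrm ER\le1$,

$$-\kappa\,\mathrm EL(R)\le\mathrm E\phi(R)+(1-\kappa)(\mathrm ER-1)\le\mathrm E\phi(R).$$

We have $V=1$ at the leaves. Induction from the leaves to the root therefore gives

$$\kappa\ln\frac1{\tau+Z(e)}\le\kappa\ln\frac1{V_{\rm root}}\le\mathrm E\sum_{\text{steps}}\phi\Big(\frac{Y_v(e)}{Q(v)}\Big).\tag{4}$$

The law of the walk does not depend on $e$, so we may average (4) over $e\sim\pi$ inside the sum. By the definition of $y_v$, and because $x^a\ge1+a\ln x$,

$$\mathrm E_\pi\,\phi\Big(\frac{Y_v(e)}{Q(v)}\Big)=\phi\Big(\frac{y_v}{Q(v)}\Big)\le\ln\frac{Q(v)}{y_v}.$$

By Jensen's inequality, the average of the left side of (4) is at least

$$\kappa\ln\frac1{\tau+\mathrm E_\pi Z}\ge\kappa\ln\frac1{4\sqrt\varepsilon}\ge\Lambda(a,\varepsilon).\qquad\square$$

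## 4 Learning Multi-Way Branching Trees of Small Size

When size is the resource, a split must also be charged for the work that it leaves to its children. The rules of [9, 12] charge according to the number of branches. But a pure branch needs no further splits, and a light branch needs few. We therefore compare splits through all of their ratios.

For $0<c<1$, define the *index* of a hypothesis at a leaf by

$$\mathrm{ind}_c(h)=\inf\Big\{\alpha\in(0,1]:\ \sum_vy_v^{\alpha}\le1-c\Big\},$$

where the infimum of the empty set is $\infty$. The algorithm is shown in Figure 2.

> **TOPDOWN-U**$_G(c,t)$
>
> **begin**
>
> &emsp;$T\leftarrow$ a single leaf;
>
> &emsp;**repeat** $t$ times, or until all weights are zero:
>
> &emsp;&emsp;$\ell\leftarrow$ a leaf of largest weight;
>
> &emsp;&emsp;split $\ell$ by an $h\in H$ of least index, breaking ties by least $\sum_vy_v$;
>
> &emsp;output $T$;
>
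> **end.**

Figure 2: Algorithm TOPDOWN-U

The sum $\sum_vy_v^\alpha$ is continuous and nonincreasing in $\alpha>0$. This gives the following.

**Fact 2.** If some hypothesis has $\sum_vy_v^\alpha\le1-c$ for a given $\alpha\in(0,1]$, then so does the hypothesis that the algorithm selects.

### 4.1 Our Analysis

We again use Theorem 5, now with a different walk.

**Lemma 8.** Let a problem satisfy $\mathcal C$, and suppose $\varepsilon^{\rm size}_{\mathcal C}(s)\le\varepsilon$ with $0<\varepsilon<1/16$. Let $\theta>0$ and $\alpha=1/(1+\theta)$, and suppose that

$$\Delta=\Lambda(a,\varepsilon)-\theta\ln(Ks)>0.$$

Then at every leaf of positive $U_a$-weight, some $h\in H$ has $\sum_vy_v^\alpha\le e^{-\alpha\Delta/s}$.

*Proof.* Put $B_h=\sum_vy_v^\alpha$. We may assume that every $B_h$ is positive. Apply Theorem 5 to the tree of size at most $s$ from Lemma 2, with $Q(v)=y_v^\alpha/B_h$. At each step,

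$$\ln\frac{Q(v)}{y_v}=\theta\ln\frac1{Q(v)}+\frac1\alpha\ln\frac1{B_h}.$$

The expected sum of the terms $\ln(1/Q(v))$ is the Shannon entropy of the leaf reached. The tree has at most $Ks$ leaves, so this is at most $\ln(Ks)$. Hence the expected sum of the terms $\ln(1/B_h)$ is at least $\alpha\Delta>0$. A walk has at most $s$ steps, so one of these terms is at least $\alpha\Delta/s$. □

The next theorem converts this local guarantee into an error bound. It is proved in Section 4.2.

**Theorem 9.** Let $\theta>0$ and $\alpha=1/(1+\theta)$. If every split made by TOPDOWN-U$_G(c,t)$ satisfies $\sum_vy_v^\alpha\le1-c$, then its error is at most $G(q)\,(ct)^{-\theta}$.

**Theorem 10.** For every condition $\mathcal C$, the following bounds hold uniformly over problems satisfying $\mathcal C$ and over distributions.

1. With $a=c=1/\sqrt{\ln t}$, TOPDOWN-U$_{U_a}(c,t)$ has error at most $t^{-\theta(\mathcal C)/2+o(1)}$ as $t\to\infty$. If $\theta(\mathcal C)=\infty$, its error decreases faster than every power of $t$.
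2. Let $0<\varepsilon\le1/100$, $a=1/\ln(1/\varepsilon)$ and $c=t^{-1/2}$. If $\varepsilon^{\rm size}_{\mathcal C}(s)\le\varepsilon$, then the error is at most $\varepsilon$ whenever $t\ge(Ks)^{44(2\ln N+1)}$.

*Proof.* (1) We may assume $\theta(\mathcal C)>0$. Fix $\theta,\theta'$ with $0<2\theta<\theta'<\theta(\mathcal C)$. There are arbitrarily large $s$ with $\varepsilon^{\rm size}_{\mathcal C}(s)\le s^{-\theta'}$. Fix one so large that $\varepsilon=s^{-\theta'}$ satisfies

$$\tfrac12\ln\frac1{16\varepsilon}\ge\theta\ln(Ks)+2 .$$

As $t\to\infty$, $\Lambda(a,\varepsilon)$ tends to the left side. So for all large $t$ we have $\Delta\ge1$ in Lemma 8, and also $e^{-\alpha/s}\le1-c$. By Fact 2 and Theorem 9, the error is at most

$$N^{2\sqrt{\ln t}}\,\big(t/\sqrt{\ln t}\big)^{-\theta}=t^{-\theta+o(1)}.$$

This holds for every positive $\theta<\theta(\mathcal C)/2$.

(2) Put $\Lambda_0=\frac1{11}\ln(1/\varepsilon)\ge0.4$ and $\theta=\Lambda_0/(2\ln(Ks))$. By (2), $\Delta\ge\Lambda_0/2$. Therefore

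$$\alpha\Delta\ge\Big(\frac2{\Lambda_0}+\frac1{\ln(Ks)}\Big)^{-1}\ge\frac17 .$$

Since $t\ge64s^2$, we have $e^{-1/(7s)}\le1-1/(8s)\le1-c$. By Lemma 8, Fact 2 and Theorem 9, the error is at most

$$N^{2/a}\,t^{-\theta/2}=\varepsilon^{\,\ln t/(44\ln(Ks))-2\ln N}\le\varepsilon.\qquad\square$$

### 4.2 A Weight Distribution Game with Powers

In the game of [9], a player repeatedly replaces the heaviest leaf by children whose weights have a prescribed sum, and tries to keep the total weight large. Here the constraint is on the sum of the $\alpha$th powers. A leaf of weight $W$ may be replaced by any children with $\sum_vW_v^\alpha\le(1-c)W^\alpha$.

*Proof of Theorem 9.* If the algorithm stops early, its error is zero. Otherwise, let $W_0=G(q)$, and let $m$ be the largest leaf weight after $t$ steps. The largest weight never increases, so each leaf that was split had weight at least $m$.

The potential $\sum_\ell W_\ell^\alpha$ starts at $W_0^\alpha$ and drops by at least $cm^\alpha$ at each step. Thus $m^\alpha\le W_0^\alpha/(ct)$, and

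$$\sum_\ell W_\ell\le m^{1-\alpha}\sum_\ell W_\ell^\alpha\le W_0\,(ct)^{-(1-\alpha)/\alpha}=W_0\,(ct)^{-\theta}.\qquad\square$$

## 5 Limits of Splitting Criteria

In this section $K=N+2$. We call the values $N+1$ and $N+2$ *blanks*. We first show that a small advantage really does slow down the greedy algorithm.

**Lemma 11.** Let a problem satisfy $\mathcal C$, and let $0<\beta<1$. Suppose that under some distribution $D$, with class distribution $q$ and $G(q)>0$, every hypothesis has $\sum_vy_v>\beta$. Then for every $n$ there are a problem satisfying $\mathcal C$ and a distribution on which TOPDOWN-L$_G(n)$ has error $(1-\max_iq_i)\beta^n$.

*Proof.* Append $n$ coordinates to each instance. Draw them independently of each other and of the instance, with values $0,1,2$ having probabilities $1-\beta,\beta/2,\beta/2$. Add hypotheses $g_1,\dots,g_n$, where $g_j$ outputs the class if coordinate $j$ is 0, and outputs the blank $N+b$ if that coordinate is $b>0$. Every profile of the new problem projects to a profile of the old one, so $\mathcal C$ still holds.

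At a node reached only through blanks of the $g_j$, the original part of the instance still has law $D$. An unused $g_j$ has two nonzero ratios, both equal to $\beta/2$. A used one has a single ratio equal to 1. The algorithm therefore always selects an unused $g_j$. After $n$ levels the impure leaves have total probability $\beta^n$, and each has class distribution $q$. □

**Theorem 12.** For each rational $r\in(0,1)$ there are two conditions $\mathcal C_1,\mathcal C_2$, each with $\rho\le r$ and $\theta\ge\log_2(1/r)$, with the following property. For every pseudo-entropy $G$, one of them, say $\mathcal C_k$, satisfies both statements below.

1. Some problem satisfying $\mathcal C_k$ has no $G$-advantage larger than $1-\sqrt r$.
2. For all $0<\beta<\sqrt r$ and all $n$, there are a problem satisfying $\mathcal C_k$ and a distribution on which TOPDOWN-L$_G(n)$ has error at least $\frac r2\beta^n$. On the same input, TOPDOWN-U$_G(c,n)$ has error at least $\frac r2(n+1)^{-\log_2(1/\beta)}$ for every $c$.

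*Proof.* The condition $\mathcal C_k$ has a single requirement:

- $M(i,v)=0$ for all $v\in[N]\setminus\{i\}$;
- $M(i,i)=1$ for all $i\ge3$;
- $M(k,k)\ge1-r$.

If a mixture meets these constraints, then every component meets the first two and some component meets the third. So this is a requirement.

Use such a hypothesis at the root and at every blank child, for $d$ levels. Predicting class $3-k$ at the final blank leaves gives error at most $r^d$ with $2^d-1$ splits. This proves the bounds on $\rho$ and $\theta$.

Write $r=m/m'$. Take instances $(i,x,b)\in[N]\times\mathbb Z_{m'}\times\{1,2\}$, where $i$ is the class. For $j\in\mathbb Z_{m'}$, let $h_j$ output the blank $N+b$ if $i=3-k$, or if $i=k$ and $(x+j)\bmod m'<m$. Otherwise let it output $i$. Under every profile, the average of the channels of the $h_j$ meets the requirement. So this problem satisfies $\mathcal C_k$.

Use the uniform profile, and write $g(x,y)=G(x,y,0,\dots,0)$. Each $h_j$ has two equal nonzero ratios in the following two cases.

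- For $k=1$ and $q\propto(1,1,0,\dots,0)$, their sum is $g(r,1)/g(1,1)$.
- For $k=2$ and $q\propto(r,1,0,\dots,0)$, their sum is $g(r,r)/g(r,1)$.

The product of these sums is $r$, so one of them is at least $\sqrt r$. This proves statement 1. In both cases $1-\max_iq_i\ge r/2$, so Lemma 11 gives the bound for TOPDOWN-L.

On the problem constructed in that lemma, TOPDOWN-U also always selects an unused $g_j$. Its index is no larger than that of any other hypothesis, and its sum of ratios is smaller than that of any hypothesis of another kind. After $n$ splits, the impure leaves are the $n+1$ leaves of a full binary tree. Their depths $d_\ell$ satisfy $\sum_\ell2^{-d_\ell}=1$ and $\sum_\ell2^{-d_\ell}d_\ell\le\log_2(n+1)$. By Jensen's inequality, their total probability is

$$\sum_\ell2^{-d_\ell}\beta^{d_\ell}\ge\beta^{\log_2(n+1)}.\qquad\square$$

The two conditions do not depend on $G$. So letting $G$ vary with $n$ does not help: one of the conditions is bad for infinitely many $n$.

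The next theorem shows that the familiar criteria cannot replace $U_a$.

**Theorem 13.** Let $N\ge3$. There are a condition with $\rho\le1/2$ and a problem satisfying it such that, for every pseudo-entropy $G$, the $G$-advantage is at most

$$\frac{\ln G(1,\dots,1)}{2(N-2)}.$$

*Proof.* The condition has one requirement for each class $i$ and each class distribution $q$:

$$M(i,1)=0,\qquad\sum_{k\ne i}q_kM(k,1)\ge\tfrac12\sum_{k\ne i}q_k .$$

To bound $\rho$, give each node a candidate class, starting with 1 at the root. At a node with candidate $i<N$, use a hypothesis meeting the requirement for $i$ and the local distribution. Child 1 gets candidate $i+1$, and the other children keep $i$. No class below the candidate is ever present, so nodes with candidate $N$ are pure.

Fix $0<z<1$. Sum, over the leaves, the probability mass of the classes other than the candidate $i$, multiplied by $z^i$. At least half of this mass goes to child 1 at each split. So each level multiplies the sum by at most $(1+z)/2$, and the error at depth $d$ is at most $z^{-N}((1+z)/2)^d$. Letting $z\to0$ gives $\rho\le1/2$.

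For the problem, take instances $(k,x)\in[N]\times\{1,2\}$, where $k$ is the class. For $i\in[N]$ and $j\in\{1,2\}$, let $h_{i,j}$ output 1 if $k\ne i$ and $x=j$, and 2 otherwise. Averaging over $j$ shows that the condition holds.

Use the uniform profile, and let $q$ be proportional to the indicator vector $\mathbf 1_S$ of a set of at least three classes. Since $G$ is monotone, the ratios of $h_{i,j}$ sum to at least

$$\frac12+\frac12\cdot\frac{G(\mathbf 1_{S\setminus\{i\}})}{G(\mathbf 1_S)}.$$

Start from $S=[N]$, and repeatedly delete the class that minimizes the last fraction, until two classes remain. The final value of $G$ is at least 1. So at one of these $N-2$ steps, the minimum is at least

$$G(\mathbf 1_{[N]})^{-1/(N-2)}\ge1-\frac{\ln G(\mathbf 1_{[N]})}{N-2}.\qquad\square$$

On this problem, Theorem 4 with $\delta=1/8$ gives $U_a$ an advantage above $1/4$. Every pseudo-entropy bounded by a polynomial in $N$ has advantage $O((\log N)/N)$. This includes the Shannon entropy, the Gini index and $\sum_{i<j}\sqrt{q_iq_j}$. By Lemma 11, the worst-case exponent of the greedy algorithm suffers the same loss.

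It also follows that any criterion satisfying Theorem 4, even up to a constant factor, must take values as large as $e^{\Omega(N)}$. Our bound $N^{2/a}$ is larger than this, and we have not determined the least possible range.

Finally, the logarithmic factor in Theorem 6 is necessary.

**Theorem 14.** Let $N=2^n$ with $n\ge2$. For every pseudo-entropy $G$ there are a condition with $\varepsilon_{\mathcal C}(2)=0$, a problem satisfying it, and a distribution, on which TOPDOWN-L$_G(n-1)$ has error $1/N$ for some way of breaking ties.

*Proof.* Take one instance of each class, with the uniform distribution. For $S\subseteq[N]$, let $h_S$ output the class on $S$ and the blank $N+1$ elsewhere.

Put $R_0=[N]$. For $0\le j\le n-2$, let $R_{j+1}$ minimize $G(\mathbf 1_R)$ among the subsets $R\subset R_j$ with $|R|=|R_j|/2$, and put $T_j=R_j\setminus R_{j+1}$. Partition $[N]$ into two sets $S_1,S_2$ that bisect every $T_j$ and also $R_{n-1}$. Let $H$ consist of $h_{S_1}$, $h_{S_2}$ and all the $h_{T_j}$.

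A deterministic channel is an extreme point of the set of channels, so it forms a requirement by itself. Let $\mathcal C$ consist of the two requirements given by $h_{S_1}$ and $h_{S_2}$. Hypotheses with these two channels identify the class, so $\varepsilon_{\mathcal C}(2)=0$.

At a leaf containing exactly $R_j$, every hypothesis in $H$ sends at least half of $R_j$ to the blank branch. By the choice of $R_{j+1}$ and the monotonicity of $G$, the hypothesis $h_{T_j}$ is a greedy choice. After $n-1$ levels, the two classes of $R_{n-1}$ still share a leaf. □

## 6 Appendix

**Proposition 15.** *Let $0<a<1$, $0<\tau<1$ and $\kappa=(1-a)\tau^a$. With $\phi$ and $L$ defined as in Section 3.2, for all $x\ge0$,*

$$0\le\kappa\,\big(x-1-L(x)\big)\le x-1+\phi(x).$$

*Proof.* Both functions are continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Both vanish at $x=1$ together with their first derivatives.

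The second derivative of the middle expression is $0$ for $x<\tau$ and $\kappa x^{-2}$ for $x>\tau$. That of the right side is $(1-a)x^{a-2}$, which is positive, and is at least $\kappa x^{-2}$ for $x\ge\tau$. So the middle expression is convex with its minimum at 1, and the same is true of the right side minus the middle expression. □

**Proposition 16.** *Let $0<\eta\le1/2$. Suppose every nonzero probability of $\pi$ is at least $\mu>0$, and let $0<a\le\eta^2\mu/2$. Then every $Y\ge0$ satisfies*

$$\|Y\|_{a,\pi}\le\eta\|Y\|_{1,\pi}+(1-\eta)\|Y\|_{0,\pi}.$$

*Proof.* We omit $\pi$ from the notation. The claim is trivial if $\|Y\|_a=0$. Otherwise, scale $Y$ so that $\|Y\|_a=1$, which means $\mathrm E\phi(Y)=0$. Choose $\tau$ with $\ln(1/\tau)=1+1/(\eta\mu)$. Then

$$\kappa=(1-a)\tau^a\ge1-a\Big(2+\frac1{\eta\mu}\Big)\ge1-\eta .$$

Proposition 15 gives

$$\|Y\|_1-1\ge(1-\eta)\,\mathrm E[Y-1-L(Y)],\tag{5}$$

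and the expression inside the expectation is nonnegative.

Suppose first that $Y\ge\tau$ on the support of $\pi$. Then the expectation equals $\|Y\|_1-1-\ln\|Y\|_0$, which is at least $\|Y\|_1-\|Y\|_0$. Rearranging (5) gives the claim.

Otherwise, $Y<\tau$ at some point of probability at least $\mu$. At that point, $Y-1-L(Y)\ge\ln(1/\tau)-1=1/(\eta\mu)$. So (5) gives $\|Y\|_1-1\ge(1-\eta)/\eta$. Thus $\eta\|Y\|_1\ge1$, and the claim follows. □
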